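# Training Expressive Neural SDEs on Wiener-Space Cubature: The Optimal Number of Paths

Claude

*Autonomous unpublished manuscript*

**Abstract.** A latent neural stochastic differential equation (SDE) is fitted by maximizing an evidence lower bound (ELBO) over a drift network. Wiener-space cubature replaces the Brownian motion in this objective by $n$ fixed weighted paths. A large network can then recognize which path it is following, and steer using noise that has not yet arrived. We ask how well the paths can be designed against this, and determine the answer up to constants. With smooth data, at least two noise dimensions and no limit on network size, the smallest worst-case error of the trained ELBO is
$$\Theta\big((\log\log n/\log n)^3\big).$$
The lower bound holds for all paths and weights, already on eight explicit problems whose exact posterior is Brownian motion. On one of them the trained "lower bound" always exceeds the log-evidence. The usual Lyons–Victoir construction attains only order $1/\log n$, whatever its degree. The optimal rate is attained by a cubature built from pure-jump normal martingales, which we show can match the Brownian expected signature exactly to any degree. As a consequence, the smallest scenario tree that solves all these drift-control problems to accuracy $\varepsilon$ has $\exp(\Theta(\varepsilon^{-1/3}\log(1/\varepsilon)))$ leaves.

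**Keywords:** neural stochastic differential equations, Wiener-space cubature, variational inference, scenario trees, normal martingales

## 1 Introduction

A latent neural SDE describes time-series data through a prior diffusion and a likelihood. Its posterior is approximated by adding a neural drift to the prior, and this drift is trained by maximizing the ELBO (Li et al., 2020). A sufficiently expressive drift makes the ELBO arbitrarily close to the log-evidence, and no drift makes it larger.

Snow and Krishnamurthy (2025) propose to train on the cubature of Lyons and Victoir (2004), thinned by the recombination of Litterer and Lyons (2012). Their $n$ paths are computed once and reused at every gradient step. For a fixed compact set of network weights, they state that the cubature objective and the true objective have minima within $O(n^{-1})$ of each other.

In this work we ask what happens to these minima when the paths stay fixed and the drift network may be as large as one likes. Two requirements then compete.

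1. *Matching Brownian statistics.* The paths must give accurate expectations. The degree of a cubature formula measures this.
2. *Concealing the future.* At every time, the paths that share a history must still resemble Brownian motion from that time on. The degree does not measure this.

*Earlier Work*: The closest result is due to Reppen and Soner (2023). They show that large feedback networks trained on a fixed sample "overlearn": they attain the value of a controller who sees the future. They restore convergence by bounding the network's complexity. We leave the network unrestricted and optimize the paths.

Paths with shared histories form a scenario tree. Shapiro (2006), Girardeau (2010) and Pflug and Pichler (2012) study the size and accuracy of such trees for a given set of stages. Javeed and Milz (2026) study sampling error in time-discretized control, with a sharp one-step bound for Lipschitz costs. Crisan and Manolarakis (2014) obtain second order for backward SDEs on a cubature tree, which is $(\log n)^{-2}$ in terms of the leaves of the full tree. Order two is also the barrier for splitting methods with positive coefficients (Sheng, 1989). Cubature formulae of degree up to 19 are now available (Koepernik et al., 2026). We know of no earlier sharp rate over all trees, and no third-order construction for the trained value.

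*Contribution – Matching Bounds over All Cubatures*: We show that a network can turn any failure of two martingale identities into a gain in the objective, and that nearly satisfying these identities costs entropy. We then construct paths that achieve this entropy cost up to a constant.

### 1.1 Latent Neural SDE

Let $B$ be a $d$-dimensional Brownian motion on $[0,1]$, and let $d_x\ge d$. For a drift correction $u:[0,1]\times\mathbb R^{d_x}\to\mathbb R^d$, consider the Stratonovich equation
$$dX^u_t=V_0(t,X^u_t)\,dt+\sum_{i=1}^dV_i(t,X^u_t)\big(\circ dB^i_t+u^i(t,X^u_t)\,dt\big),\qquad X_0^u=x_0.\tag{1}$$
The prior is $X^0$. The data enter through the negative log-likelihood $f(X_1)+\int_0^1g(t,X_t)\,dt$. We call $(V_0,\dots,V_d,f,g,x_0)$ a *problem*.

### 1.2 Learning Framework

#### 1.2.1 Loss Functional

The negative ELBO is
$$J(u)=\mathbb E\Big[f(X^u_1)+\int_0^1\big(g+\tfrac12|u|^2\big)(t,X^u_t)\,dt\Big].\tag{2}$$
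Its infimum is the negative log-evidence (Fleming, 1978; Boué and Dupuis, 1998):
$$v=-\log\mathbb E\exp\Big(-f(X^0_1)-\int_0^1g(t,X^0_t)\,dt\Big).$$

A *cubature* is a probability measure $Q=\sum_z\lambda_z\delta_{\omega_z}$ on finitely many driving paths. Replacing $B$ by $\omega_z$ turns (1) into an ODE, with solution $\phi_z$. Let $J_Q(u)$ be the corresponding weighted sum in (2). The *trained value* is
$$v_Q=\inf\{J_Q(u):u\text{ bounded and Lipschitz}\}.\tag{3}$$
The infimum over one-hidden-layer $\tanh$ networks of all widths is the same. Indeed, these networks approximate any such $u$ uniformly near its finitely many trajectories (Hornik, 1991), and Gronwall's inequality then applies.

#### 1.2.2 Main Results

**Meta-Theorem 1 (Optimal Training Error).** *For $d\ge2$, the best cubature with $n$ paths satisfies*
$$\sup_{\text{smooth problems}}|v_Q-v|\asymp\Big(\frac{\log\log n}{\log n}\Big)^3.$$

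**Meta-Corollary 1 (Degree Does Not Help).** *Concatenating any Lyons–Victoir formula of degree at least three over $k$ equal steps gives a worst-case training error of exact order $1/k$.*

**Remarks.**

1. *Scope.* The lower bound concerns the infimum (3). It does not contradict faster rates for a fixed bounded family of networks, but shows that their constants cannot be uniform in the family. It also does not restrict other ways of computing $v$. No error estimate of Snow and Krishnamurthy is used below.
2. *Joint training.* The upper bound is uniform over smooth problems. It therefore survives a further minimization over the prior, diffusion and decoder within that class.

*Organization*: Section 2 gives the lower bound, Theorem 5. Section 3 constructs the optimal cubature and gives the upper bound, Theorem 10. All proofs are in the appendix.

## 2 Anticipation in Cubature Training

This section introduces a measure of how much a cubature reveals about its own future. We relate it first to the trained value and then to the number of paths.

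### 2.1 Preliminaries: Assumptions and Definitions

Fix $d$, $d_x$ and numbers $M_r\ge4^{r+1}$, $r\ge0$.

**A1.** The components of $V_0,\dots,V_d,f,g$ are smooth, and their partial derivatives of order $r$ are bounded by $M_r$ for every $r\ge0$. The class of these problems is $\mathcal P$.

**A2.** The paths $\omega_z:[0,1]\to\mathbb R^d$ are distinct, continuous, of bounded variation, and start at $0$. The weights are positive and sum to one.

*Discussion of Assumptions*: A1 requires neither ellipticity nor commuting vector fields. The condition on $M_r$ ensures that $\mathcal P$ contains the test problems below. A2 imposes no time grid, length bound or product structure, so it covers recombined cubatures.

Under $Q$, let $\mathcal F_t=\sigma(\omega(s):s\le t)$. For a process $\alpha$, write $\|\alpha\|^2=\mathbb E\int_0^1|\alpha_t|^2dt$.

**Definition 1 (Anticipation Defect).** For $p\in\{1,2\}$, set
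$$Z^p_t=e^{ip\,\omega^1(t)+p^2t/2},\qquad M^p_t=\mathbb E_Q[Z^p_1\mid\mathcal F_t],\qquad R^p=M^p-Z^p.$$
The anticipation defect of $Q$ is $\delta(Q)=(\|R^1\|^2+\|R^2\|^2)^{1/2}$.

Under Wiener measure both $Z^p$ are martingales, so the defect vanishes.

### 2.2 From the Defect to the Trained Value

A feedback drift sees only the current state. In two or more dimensions, the state can be made to record the history of the path.

**Lemma 2 (Feedback Realizes Adapted Drifts).** *Let $d\ge2$, and let $\alpha$ be a bounded adapted $\mathbb R^d$-valued process under $Q$. There are smooth compactly supported fields $\mu$ for which the solutions of $d\phi=\mu(t,\phi)\,dt+d\omega$, $\phi(0)=0$, make $\|\mu(\cdot,\phi)-\alpha\|$ arbitrarily small.*

Our eight *test problems* are indexed by the functions
$$w(t,x)=\pm e^{p^2(t-1)/2}\cos(px^1),\qquad w(t,x)=\pm e^{p^2(t-1)/2}\sin(px^1),\qquad p\in\{1,2\}.$$
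For each of them, $V_1,\dots,V_d$ are the first $d$ coordinate vectors, and
$$V_0=\nabla w,\qquad g=-\tfrac12|\nabla w|^2,\qquad f=w(1,\cdot),\qquad x_0=0.\tag{4}$$
Coordinates beyond the first $d$ stay constant and can be ignored. In each test problem the optimal correction is $u=-\nabla w$, so the exact posterior is Brownian motion.

**Proposition 3 (Gain from Anticipation).** *Let $d\ge2$. For every cubature $Q$, one of the test problems has $v_Q\le v-\delta(Q)^2/1600$.*

### 2.3 From the Defect to the Number of Paths

**Proposition 4 (Entropy Bound).** *There are absolute constants $c,\delta_0>0$ such that, whenever $\delta(Q)\le\delta$ and $0<\delta\le\delta_0$,*
$$\sum_z\lambda_z\log\frac1{\lambda_z}\ \ge\ c\,\delta^{-2/3}\log\frac1\delta.$$

The proof starts with a quantitative analogue of the theorem of Wesołowski (1990), which characterizes Brownian motion by four polynomial martingales. This step forces the jumps of $M^1$ to be small. The logarithm appears because the times of these jumps must also be hard to predict.

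The two propositions give our first main result.

**Theorem 5 (Training Error of an Arbitrary Cubature).** *There are absolute constants $c>0$ and $n_0$ with the following property. If $d\ge2$, $n\ge n_0$ and $Q$ has at most $n$ paths, then one of the eight test problems satisfies*
$$v_Q\le v-c\Big(\frac{\log\log n}{\log n}\Big)^3.$$

**Proof.** See Section 5.2.4. ∎

Thus the trained cubature ELBO $-v_Q$ exceeds the log-evidence $-v$. For the standard construction the excess is larger.

**Corollary 6 (Lyons–Victoir Concatenation).** *Let $d\ge2$, and fix a cubature formula of degree at least three with time coordinate $\omega^0(t)=t$. Concatenate independent rescaled copies over steps $s_1,\dots,s_k$. If $\max_js_j$ is small enough, one of the test problems has*
$$v-v_Q\ge c\sum_js_j^2\ge c/k,$$
*where $c>0$ depends only on the formula. For equal steps, $\sup_{\mathcal P}|v_Q-v|\le C/k$.*

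A formula with $q$ paths gives $n=q^k$, so this error has order $1/\log n$.

## 3 Normal-Martingale Cubature

This section gives the matching upper bound. We identify the one-step quantities that control the training error, and then construct a step that makes them negligible.

### 3.1 Conditional Moment Matching

For a word $I$ in the letters $0,\dots,d$, let $\|I\|$ be its length with zeros counted twice. Let $S^I_{s,t}$ be the associated iterated integral over $[s,t]$, where the letter $0$ denotes time. For Brownian motion these are Stratonovich integrals.

Let $\xi$ be a random continuous path on $[0,1]$, starting at $0$ and adapted to a filtration $(\mathcal H_s)$. Define
$$a_j=\max_{\|I\|=j}\big|\mathbb ES^I_{0,1}(\xi)-\mathbb ES^I_{0,1}(B)\big|,$$
$$b_j=\sup_s\max_{\|I\|=j}\big\|\mathbb E[S^I_{s,1}(\xi)\mid\mathcal H_s]-\mathbb ES^I_{s,1}(B)\big\|_{L^2}.$$
Classical cubature makes the $a_j$ vanish up to its degree and leaves the $b_j$ free.

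Put $h=1/k$. Let $\omega$ be the concatenation of $k$ independent copies of $\sqrt h\,\xi(\cdot/h)$, with the concatenated filtration. For a bounded adapted process $u$, let $J_\omega(u)$ be the cost (2) with driver $\omega$ and control $u_t$.

**Proposition 7 (Training Error of a Concatenation).** *Suppose that the length of $\xi$ is stochastically dominated by $A(1+\mathrm{Poisson}(A))$. Set*
$$E=\sum_{j=1}^7a_jh^{j/2-1}+b_1^2h+b_2^2h^2+h^3.$$
*There is $C=C(A,\mathcal P)$ such that, for every problem in $\mathcal P$:*

1. *$J_\omega(u)\ge v-CE$ for every bounded adapted $u$;*
2. *$J_\omega(u^*)\le v+CE$ for a Lipschitz feedback $u^*$ with $|u^*|\le C$.*

To reach order $h^3$ we therefore want degree seven, together with conditional exactness of degree two at every intermediate time.

### 3.2 Pre-Processing Algorithm

A martingale $N$ is *normal* if $N_tN_t^\top-tI$ is also a martingale (see Émery, 1989). For $y\in(\mathbb R\setminus\{0\})^d$, let $N^y$ have independent compensated Poisson coordinates, the $i$th with jump size $y_i$ and rate $y_i^{-2}$. This is a normal martingale of finite variation.

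**Definition 8 (Switched Poisson Martingale).** Fix times $0=r_0<\dots<r_q=1$ and a finite set $\mathcal Y\subset(\mathbb R\setminus\{0\})^d$. Draw a random label from a finite set at time zero. At each $r_l$, choose $y\in\mathcal Y$ as a function of the label and the past, and move as a fresh copy of $N^y$ until $r_{l+1}$.

The resulting process is a normal martingale. In its iterated integrals, each jump is traversed along a straight segment in zero time.

**Theorem 9 (Exact Normal-Martingale Formulae).** *For every $d$ and $m$ there is a switched Poisson martingale $N$ with*
$$\mathbb ES^I_{0,1}(N)=\mathbb ES^I_{0,1}(B)\qquad\text{for all }\|I\|\le m.$$

**Proof.** See Section 5.2.6. ∎

The dependence on the past is essential. With a deterministic schedule of jump sizes, the fourth moment of each coordinate at time one exceeds $3$, and mixing schedules cannot repair this.

> **Algorithm 1: Normal-Martingale Cubature**
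>
> 1. Take $N$ from Theorem 9 with $m=7$. It depends only on $d$.
> 2. Given $k\ge2$, let $\xi$ be the piecewise linear interpolation of $N$ on the grid of mesh $\eta=k^{-8}$.
> 3. Let $\omega$ be the concatenation of $k$ independent rescaled copies of $\xi$.
> 4. Find the first grid cell, if any, by whose end more than $A_0k$ jumps have occurred. Freeze the path from the start of that cell. Here $A_0=A_0(d)$ is a sufficiently large integer.
> 5. Return the law $Q_k$ of the resulting path.

### 3.3 Complexity Guarantees

Our second main result shows that this construction is optimal.

**Theorem 10 (Training Error of Normal-Martingale Cubature).** *For every $d\ge1$, the measure $Q_k$ is a cubature with at most $\exp(Ck\log k)$ piecewise linear paths, and $\sup_{\mathcal P}|v_{Q_k}-v|\le Ck^{-3}$. Consequently, for $d\ge2$ and all large $n$,*
$$c\Big(\frac{\log\log n}{\log n}\Big)^3\le\ \inf_{|\operatorname{supp}Q|\le n}\ \sup_{\mathcal P}|v_Q-v|\ \le C\Big(\frac{\log\log n}{\log n}\Big)^3.$$

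**Proof.** See Section 5.2.7. ∎

In stochastic programming one minimizes over all controls adapted to the tree. Lemma 2 is then unnecessary, and the result holds in every dimension.

**Corollary 11 (Size of Scenario Trees).** *Let $d\ge1$, and take the infimum in (3) over all bounded adapted controls. The least number $n(\varepsilon)$ of paths giving error at most $\varepsilon$ throughout $\mathcal P$ satisfies*
$$\log n(\varepsilon)\asymp\varepsilon^{-1/3}\log(1/\varepsilon)\qquad(\varepsilon\to0).$$

*Bound Discussion*: Third order does not conflict with the barrier for positive splittings. The tree $Q_k$ has $k^9$ time cells, and $k$ measures the number of jumps along a path. Each jump time costs order $\log k$ in entropy. Proposition 4 shows that this logarithmic cost cannot be avoided.

## 4 Conclusions

With an unrestricted drift network, the accuracy of cubature training is limited by how well the paths conceal their future. The optimal error is $(\log\log n/\log n)^3$, and conditional moment matching attains it.

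Our results are theoretical. Theorem 9 is an existence statement, and we have not estimated the width that a network needs in order to exploit a given cubature. The lower bound for pure state feedback with $d=1$ also remains open, because Lemma 2 uses $d\ge2$.

## 5 Appendix

### 5.1 Standard Facts

Write $S=\sum_IS^Ie_I$ for the signature, an element of the tensor algebra on $e_0,\dots,e_d$.

**(F1)** Signatures multiply under concatenation. By the shuffle identity, a product of signature coordinates is a linear combination of signature coordinates. Moreover, $\mathbb ES_{0,t}(B)=e^{tG}$ with $G=e_0+\frac12\sum_{i\ge1}e_i^2$ (Lyons and Victoir, 2004).

**(F2)** The truncated signature of every smooth path on $[0,t]$ lies in the support of the truncated $S_{0,t}(B)$ (Ledoux et al., 2002).

**(F3)** Martingale differences satisfy $\mathbb E(\sum_l|\zeta_l|^2)^2\le C\,\mathbb E|\sum_l\zeta_l|^4$ with an absolute constant (Burkholder, 1966).

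**(F4)** Let $w(t,x)$ be the negative log-evidence of a problem in $\mathcal P$ restarted from $(t,x)$. By the Feynman–Kac formula and differentiability of stochastic flows (Kunita, 1990), $w$ is smooth, and each of its derivatives is bounded uniformly over $\mathcal P$. Regard the $V_i$ as first-order operators, and include $\partial_t$ in $V_0$. Then $w$ is the unique solution with bounded derivatives of all orders, including order zero, of
$$V_0w+\tfrac12\sum_{i\ge1}V_i^2w-\tfrac12\sum_{i\ge1}(V_iw)^2+g=0,\qquad w(1,\cdot)=f.\tag{5}$$

### 5.2 Proofs

#### 5.2.1 Lemma 2

For $z\ne z'$, let $\tau_{zz'}<1$ be the largest $t$ such that $\omega_z=\omega_{z'}$ on $[0,t]$. Adaptedness means that $\alpha_z=\alpha_{z'}$ on $[0,\tau_{zz'}]$.

Extend $\alpha_z$ by zero, and convolve it with a smooth probability density supported in $[\epsilon,2\epsilon]$. The resulting functions $\beta^0_z$ tend to $\alpha_z$ in $L^2[0,1]$ as $\epsilon\to0$. They satisfy $\beta^0_z=\beta^0_{z'}$ up to time $\tau_{zz'}+\epsilon$.

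Choose a finite set $\mathcal T\subset(0,1)$ that contains, for each pair, a time in $(\tau_{zz'},\tau_{zz'}+\epsilon)$ at which the two paths differ. Let $\sigma_{zz'}$ be the first time in $\mathcal T$ at which they differ. For $s\in\mathcal T$, let $[z]_s$ be the class of paths that agree with $\omega_z$ on $\mathcal T\cap[0,s]$.

Attach a vector $c_{s,[z]_s}\in\mathbb R^d$ to each time and class. With $\rho(t)=e^{-1/t}\mathbf 1_{t>0}$, put
$$\beta_z(t)=\beta^0_z(t)+\sum_{s\in\mathcal T}c_{s,[z]_s}\,\rho'(t-s),\qquad\phi_z(t)=\omega_z(t)+\int_0^t\beta_z.$$

Fix a pair and write $\sigma=\sigma_{zz'}$. We have $\beta_z=\beta_{z'}$ on $[0,\sigma]$, and hence $\phi_z(\sigma)\ne\phi_{z'}(\sigma)$. For $t>\sigma$, divide the equation $\phi_z(t)=\phi_{z'}(t)$ by $\rho(t-\sigma)$. It becomes $c_{\sigma,[z]_\sigma}=\gamma(t)$, where $\gamma$ is a locally rectifiable curve depending only on the other vectors. Such a curve is Lebesgue null because $d\ge2$.

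By Fubini's theorem we can therefore choose all the vectors, as small as we like, so that each pair $\phi_z,\phi_{z'}$ meets only at times $t<\sigma_{zz'}$. Near any such time, $\beta_z=\beta_{z'}$.

Let $\Gamma$ be the union of the graphs of the $\phi_z$. Each point of $\Gamma$ has a bounded neighbourhood that meets only the graphs through that point, and on which their functions $\beta_z$ coincide. On this neighbourhood take $\mu(t,x)=\beta_z(t)$. A finite partition of unity on $\Gamma$ gives a smooth compactly supported $\mu$ with $\mu(t,\phi_z(t))=\beta_z(t)$ for all $z,t$. By uniqueness, the $\phi_z$ are the solutions for this field. ∎

#### 5.2.2 Proposition 3

Each of the eight functions satisfies $\partial_tw+\frac12\Delta w=0$. It therefore solves (5) for the data (4), and $v=w(0,0)$.

In terms of the total drift $\alpha=\nabla w+u$, the trajectory is $\phi=\omega+\int_0^\cdot\alpha$. Its cost is
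$$w(1,\phi(1))+\int_0^1\Big(\tfrac12|\alpha_t|^2-\alpha_t\cdot\nabla w(t,\phi(t))\Big)dt.\tag{6}$$
This is continuous in $\alpha\in L^2$. By Lemma 2, $v_Q$ is at most the mean of (6) for any bounded adapted $\alpha$.

The Hessian of $w$ has norm at most $4$, and $|\phi(t)-\omega(t)|^2\le\int_0^1|\alpha|^2$. Hence (6) is at most
$$w(1,\omega(1))+\int_0^1\alpha_t\cdot\big(\nabla w(1,\omega(1))-\nabla w(t,\omega(t))\big)dt+7\int_0^1|\alpha_t|^2dt.$$
Let $D_t=\mathbb E_Q[\nabla w(1,\omega(1))\mid\mathcal F_t]-\nabla w(t,\omega(t))$, and take $\alpha=-D/14$. This gives
$$v_Q-v\le\mathbb E_Q\,w(1,\omega(1))-w(0,0)-\|D\|^2/28.$$
Replacing $w$ by $-w$ changes the sign of $\mathbb E_Qw(1,\omega(1))-w(0,0)$ and preserves $\|D\|$. For one of the two signs, therefore, $v_Q-v\le-\|D\|^2/28$.

For the cosine and sine, $D^1$ is the real and imaginary part of $ipe^{-p^2/2}R^p$. The four values of $\|D\|^2$ thus sum to
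$$\sum_pp^2e^{-p^2}\|R^p\|^2\ge4e^{-4}\delta(Q)^2.$$
One of them is at least $e^{-4}\delta(Q)^2$, and $28e^4<1600$. ∎

#### 5.2.3 Proposition 4

Let $\eta=L\delta$, where $L$ is an absolute constant chosen in Part 2. The constants in Parts 1 and 2 do not depend on $L$, provided $\delta_0$ is small enough in terms of $L$.

Choose a multiple $\tau=J\eta$ of $\eta$ in $[\delta^{2/3},2\delta^{2/3}]$. Put $K=\lfloor1/\tau\rfloor-1$, so that $K\tau\ge\frac12$. For $t_0\in[0,\tau)$, consider the coarse and fine grids
$$t_j=t_0+j\tau\quad(0\le j\le K),\qquad s_l=t_0+l\eta\quad(0\le l\le KJ).$$
Let $r(t)=\sum_p\mathbb E|R^p_t|^2$. Averaged over $t_0$, each of $\tau\sum_jr(t_j)$ and $\eta\sum_lr(s_l)$ is at most $\delta^2$. Fix $t_0$ for which their sum is at most $2\delta^2$. Since $\delta^2\le\tau^3$ and $(KJ+1)\eta\le1$,
$$\sum_jr(t_j)\le2\tau^2,\qquad\eta\sum_lr(s_l)^{1/2}\le\sqrt2\,\delta.\tag{7}$$
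The processes $Z^p$, $M^p$ and $R^p$ are bounded by $2e^2$.

**Part 1: fourth moments on the coarse grid.** Fix $p$, and put
$$U_j=e^{ip\omega^1(t_j)},\qquad\tilde U_j=e^{-p^2t_j/2}M^p_{t_j}.$$
By (7), $\sum_j\mathbb E|U_j-\tilde U_j|^2\le2\tau^2$. In particular $n_j:=\mathbb E|\tilde U_j|^2=1+O(\tau)$. Since $\mathbb E[\tilde U_{j+1}\mid\mathcal F_{t_j}]=e^{-p^2\tau/2}\tilde U_j$,
$$\sum_{j<K}\mathbb E|\tilde U_{j+1}-\tilde U_j|^2=n_K-n_0+2(1-e^{-p^2\tau/2})\sum_{j<K}n_j=p^2K\tau+O(\tau).$$
By the triangle inequality in $\ell^2(L^2)$, replacing $\tilde U$ by $U$ changes the square root of this sum by $O(\tau)$. With $\Delta_j=\omega^1(t_{j+1})-\omega^1(t_j)$, we obtain
$$\sum_{j<K}\mathbb E|e^{ip\Delta_j}-1|^2=p^2K\tau+O(\tau),\qquad p=1,2.$$

Now apply the identity
$$|e^{i\Delta}-1|^4=4|e^{i\Delta}-1|^2-|e^{2i\Delta}-1|^2.$$
The leading terms cancel, so $\sum_j\mathbb E|e^{i\Delta_j}-1|^4=O(\tau)$.

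Write $M=M^1$ and $R=R^1$. Then
$$|M_{t_{j+1}}-M_{t_j}|\le C|e^{i\Delta_j}-1|+C\tau+|R_{t_j}|+|R_{t_{j+1}}|.$$
Boundedness of $R$ and (7) give
$$\sum_{j<K}\mathbb E|M_{t_{j+1}}-M_{t_j}|^4\le C\tau.\tag{8}$$

**Part 2: conditional moments on the fine grid.** Put
$$\zeta_l=M_{s_{l+1}}-M_{s_l},\qquad\sigma_l^2=\mathbb E[|\zeta_l|^2\mid\mathcal F_{s_l}],\qquad\kappa_l=\mathbb E[|\zeta_l|^4\mid\mathcal F_{s_l}].$$
Applying (F3) in each coarse interval and using (8) gives $\sum_l\mathbb E\kappa_l\le C_1\tau$.

We also have $\sigma_l^2=\mathbb E[|M_{s_{l+1}}|^2\mid\mathcal F_{s_l}]-|M_{s_l}|^2$ and $\big||M_t|^2-e^t\big|\le C|R_t|$. Since $e^{s_{l+1}}-e^{s_l}\ge\eta$,
$$\mathbb E(\eta-\sigma_l^2)^+\le C\big(r(s_l)^{1/2}+r(s_{l+1})^{1/2}\big).$$

Draw $l$ uniformly from $\{0,\dots,KJ-1\}$, independently of $\omega$. Using $KJ\eta\ge\frac12$ and (7),
$$\mathbb E(\eta-\sigma_l^2)^+\le C_2\delta,\qquad\mathbb E\kappa_l\le2C_1\tau\eta.$$
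Set $L=8C_2$. By Markov's inequality, with probability at least $\frac12$,
$$\sigma_l^2\ge\eta/2\quad\text{and}\quad\kappa_l\le8C_1\tau\eta.\tag{9}$$

**Part 3: entropy.** Condition on an atom of $\mathcal F_{s_l}$ on which (9) holds. Let $F$ be the most likely atom of $\mathcal F_{s_{l+1}}$ inside it, with conditional probability $1-\pi$.

Suppose first that $\pi\le\frac12$. The variable $\zeta_l$ is centred and is constant on $F$, so
$$\mathbb E[|\zeta_l|^2\mathbf 1_F]=\frac{|\mathbb E[\zeta_l\mathbf 1_{F^c}]|^2}{1-\pi}\le\mathbb E[|\zeta_l|^2\mathbf 1_{F^c}]\le\sqrt{\pi\kappa_l}.$$
Thus $\sigma_l^2\le2\sqrt{\pi\kappa_l}$, and (9) gives
$$\pi\ge\pi_0:=\frac{\eta}{128C_1\tau}.$$
The binary entropy is increasing on $[0,\frac12]$. The entropy of $\mathcal F_{s_{l+1}}$ on our atom is therefore at least $\pi_0\log(1/\pi_0)$. If instead $\pi>\frac12$, this entropy is at least $\log2$, which is larger.

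The chain rule for entropy now yields
$$\sum_z\lambda_z\log\frac1{\lambda_z}\ge\frac{KJ}2\,\pi_0\log\frac1{\pi_0}\ge\frac{\log(1/\pi_0)}{512\,C_1\tau}.$$
Since $\tau\le2\delta^{2/3}$ and $1/\pi_0\ge c\delta^{-1/3}$, the claim follows. ∎

#### 5.2.4 Theorem 5 and Corollary 6

Take $\delta=c'(\log\log n/\log n)^{3/2}$ with $c'\le1$. For large $n$ we have $\delta\le\delta_0$ and $\log(1/\delta)\ge\log\log n$. If $\delta(Q)\le\delta$, Proposition 4 gives entropy at least $c\,(c')^{-2/3}\log n$. For small $c'$ this exceeds $\log n$, which is impossible. Hence $\delta(Q)>\delta$, and Proposition 3 proves the theorem.

For the corollary, let $\xi$ have the law of the formula, with its natural filtration $(\mathcal H_r)$. Put
$$D(r)=\mathbb E[\xi^1(1)-\xi^1(r)\mid\mathcal H_r].$$
We claim that $\|D\|>0$. Otherwise $\xi^1$ is a martingale along a dense set of times that includes $1$. Along partitions from this set with mesh tending to zero, its sums of squared increments tend to zero, by continuity and bounded variation. This contradicts $\mathbb E\,\xi^1(1)^2=1$.

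Let $\Sigma=\sum_js_j^2$ and $s_*=\max_js_j$, so that $\Sigma\le s_*$. The first three moments of $\xi^1(1)$ are Gaussian, and hence
$$e^{s/2}\,\mathbb Ee^{i\sqrt s\,\xi^1(1)}=1+O(s^2).$$
If $t$ lies a fraction $r$ of the way through step $j$, independence of the steps gives
$$R^1_t/Z^1_t=i\sqrt{s_j}\,D_j(r)+O(s_j+\Sigma),$$
where $D_j$ is the copy of $D$ for that step. Since $|Z^1_t|\ge1$,
$$\delta(Q)\ge\|D\|\,\Sigma^{1/2}-C\Big(\sum_js_j^3\Big)^{1/2}-C\Sigma\ge\big(\|D\|-2C\sqrt{s_*}\big)\Sigma^{1/2}.$$
Proposition 3 gives the lower bound. The upper bound is Proposition 7 with $a_1=a_2=a_3=0$. ∎

#### 5.2.5 Proposition 7

Let $\phi$ be the trajectory under the control $u$, and let $w$ be as in (F4). Set $\alpha^i_t=u^i_t+V_iw(t,\phi_t)$. The chain rule and (5) show that the pathwise cost equals
$$v+\tfrac12\int_0^1|\alpha_t|^2dt+Y_1,\tag{10}$$
where $Y_0=0$ and
$$dY=\sum_{i\ge1}\Big(V_iw(t,\phi_t)\,d\omega^i-\tfrac12V_i^2w(t,\phi_t)\,dt\Big).$$
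The term $Y$ is the pathwise form of the martingale penalty in anticipative control (Davis and Burstein, 1992; Diehl et al., 2017).

Introduce a coordinate $y$ for $Y$, and the vector fields
$$W_0=V_0-\sum_{i\ge1}(V_iw)V_i-\tfrac12\sum_{i\ge1}(V_i^2w)\partial_y,\qquad W_i=V_i+(V_iw)\partial_y.$$
The triple $(t,\phi,Y)$ is driven by $W_0\,dt+\sum_iW_i\,d\omega^i+\sum_i\alpha^iV_i\,dt$. The coordinate function $y$ satisfies
$$\Big(W_0+\tfrac12\sum_{i\ge1}W_i^2\Big)y=0.\tag{11}$$

Fix a step $[t_j,t_{j+1}]$, and let $\ell$ be the length of its copy of $\xi$. Let $\Psi(t,x)$ be the increment of $Y$ over $[t,t_{j+1}]$ when $\phi_t=x$ and $\alpha$ is set to zero. The nonlinear variation-of-constants formula gives
$$Y_{t_{j+1}}-Y_{t_j}=\Psi(t_j,\phi_{t_j})+\sum_{i\ge1}\int_{t_j}^{t_{j+1}}\alpha^i_t\,(V_i\Psi)(t,\phi_t)\,dt.\tag{12}$$

Taylor expansion to degree $m\in\{2,7\}$ gives
$$\Psi(t,x)=\sum_{1\le\|I\|\le m}(W_Iy)(t,x)\Big(S^I_{t,t_{j+1}}(\omega)-\mathbb ES^I_{t,t_{j+1}}(B)\Big)+\mathcal R_m(t,x).\tag{13}$$
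The Brownian terms could be subtracted here because their sum is zero, by (F1) and (11).

Each coefficient $W_Iy$ depends only on $(t,x)$ and has bounded derivatives. The remainder is a finite sum of iterated integrals of degree $m+1$ or $m+2$, whose integrands are such coefficients evaluated along the flow. The Jacobian of the flow is at most $Ce^{C\ell}$. Hence
$$|\mathcal R_m|+|\nabla_x\mathcal R_m|\le Ch^{(m+1)/2}e^{C\ell}.$$
The assumption on $\ell$ bounds all the exponential moments needed below.

The point $\phi_{t_j}$ is independent of the current copy of $\xi$. Using (13) with $m=7$ and Brownian scaling,
$$|\mathbb E\,\Psi(t_j,\phi_{t_j})|\le C\Big(\sum_{r=1}^7a_rh^{r/2}+h^4\Big).$$

Next differentiate (13) with $m=2$, substitute $x=\phi_t$, and condition on the information at time $t$. The conditional mean of $(V_i\Psi)(t,\phi_t)$ then has $L^2$ norm at most $C\beta$, where
$$\beta=b_1h^{1/2}+b_2h+h^{3/2}.$$
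Since $\alpha$ is adapted, only this conditional mean contributes to the expectation of the integral in (12).

Summing over the $k$ steps and using (10),
$$\Big|J_\omega(u)-v-\tfrac12\|\alpha\|^2\Big|\le C\Big(\sum_{r=1}^7a_rh^{r/2-1}+h^3\Big)+C\beta\|\alpha\|.$$
The first claim follows from $C\beta\|\alpha\|\le\frac12\|\alpha\|^2+\frac12C^2\beta^2$. For the second, take $u^*=-(V_1w,\dots,V_dw)$, for which $\alpha=0$. ∎

#### 5.2.6 Theorem 9

We use a supporting-hyperplane argument, in the manner of the proof of Tchakaloff's theorem by Bayer and Teichmann (2006). Work in the tensor algebra truncated at degree $m$, and write $S_t=S_{0,t}(N)$.

Let $y(t)$ be the jump vector in use at time $t$. Compensating the jumps shows that $S_t-\int_0^tS_sG_{y(s)}\,ds$ is a martingale, where
$$G_y=e_0+\sum_{i\ge1}\frac{e^{y_ie_i}-1-y_ie_i}{y_i^2}=G+\sum_{i\ge1}\sum_{j\ge3}\frac{y_i^{j-2}}{j!}\,e_i^j.\tag{14}$$
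In particular, $\mathbb ES_{0,t}(N^y)=e^{tG_y}$.

Let $\mathcal C$ be the set of values of $\mathbb ES_1$ over all switched Poisson martingales. It is convex, since the initial label can select between processes and their switching times can be merged. Letting $y\to0$ shows that $e^G\in\overline{\mathcal C}$.

Suppose that a linear functional $\Lambda$ satisfies $\Lambda\ge\Lambda(e^G)$ on $\mathcal C$. We show in two parts that equality holds throughout $\mathcal C$. This suffices, because a point of the relative boundary of a convex set has a supporting hyperplane that does not contain the set. The point $e^G$ must then lie in the relative interior of $\overline{\mathcal C}$, which is contained in $\mathcal C$.

**Part 1: the cubic terms vanish.** Fix $t\in(0,1)$ and $i\ge1$, and put
$$P(S)=\Lambda\big(S\,e_i^3\,e^{(1-t)G}\big).$$
For small $\rho>0$, use the jump size $\rho^4$ in all coordinates at all times, with one exception. On $[t,t+\rho^2]$, coordinate $i$ uses
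$$y_i=-\rho\operatorname{sgn}P(S_t),\qquad\operatorname{sgn}0:=1.$$

By (14), the conditional mean of the signature over $[t,1]$ is
$$e^{(1-t)G}+\tfrac16\rho^2y_i\,e_i^3\,e^{(1-t)G}+O(\rho^4).$$
Also $\mathbb ES_t=e^{tG}+O(\rho^4)$. By the shuffle identity and (14) at higher truncation degrees, every moment of $S_t$ converges to its Brownian value as $\rho\to0$. Therefore
$$0\le\Lambda(\mathbb ES_1)-\Lambda(e^G)=-\tfrac16\rho^3\,\mathbb E|P(S_t)|+O(\rho^4),$$
and so $\mathbb E|P(S_t)|\to0$.

Hölder's inequality gives $\mathbb EP^2\le(\mathbb E|P|)^{2/3}(\mathbb EP^4)^{1/3}$. Passing to the limit, $P(S_{0,t}(B))=0$ almost surely.

**Part 2: all higher terms vanish.** By (F2), $P$ vanishes on the signature of every smooth path on $[0,t]$. By continuity, it vanishes on the signature $S$ of every piecewise linear path on $[0,t]$ with finitely many jumps.

Appending one more jump at time $t$ gives $P(Se^{ae_i})=0$ for every real $a$. Comparing powers of $a$,
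$$\Lambda\big(S\,e_i^j\,e^{(1-t)G}\big)=0\qquad\text{for all }j\ge3.$$
This holds for every $i\ge1$ and $t\in(0,1)$. For any switched Poisson martingale, (14) now gives
$$\Lambda(\mathbb ES_1)-\Lambda(e^G)=\int_0^1\mathbb E\,\Lambda\big(S_t(G_{y(t)}-G)e^{(1-t)G}\big)\,dt=0.\qquad∎$$

#### 5.2.7 Theorem 10 and Corollary 11

**Part 1: one step.** Let $\nu$ be the number of jumps of $N$. The jump rates are bounded, so $\nu$ is dominated by a Poisson variable. The length of $\xi$ is at most $C(1+\nu)$, uniformly in $\eta$.

On each grid cell, compare the signatures of $N$ and $\xi$ up to degree seven. They differ by $O(\eta^2)$ if the cell has no jump, and by $O(\eta)$ if it has one jump.

If no cell has two or more jumps, multiplicativity bounds the difference of the full signatures by $C\eta(1+\nu)^C$. The complementary event has probability $O(\eta)$, and on it the difference is at most $C(1+\nu)^7$. Theorem 9 and the Cauchy–Schwarz inequality give
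$$a_j\le C\sqrt\eta\qquad(j\le7).$$

For $s\in[0,1]$, let $s'\ge s$ be the next grid point. Let $\mathcal H_s$ be generated by the label and by $N$ up to time $s'$. The increment $\theta=\xi(s')-\xi(s)$ is $\mathcal H_s$-measurable, and $\mathbb E|\theta|^2+\mathbb E|\theta|^4\le C\eta$.

Each later grid increment has conditional mean zero and conditional covariance $\eta I$. Hence, for $i,j\ge1$,
$$\mathbb E[S^i_{s,1}(\xi)\mid\mathcal H_s]=\theta^i,\qquad\mathbb E[S^{ij}_{s,1}(\xi)\mid\mathcal H_s]=\tfrac12\theta^i\theta^j+\tfrac12(1-s')\mathbf 1_{i=j}.$$
The Brownian values are $0$ and $\frac12(1-s)\mathbf 1_{i=j}$, and the time coordinate is exact. Thus $b_1,b_2\le C\sqrt\eta$.

Since $\eta=h^8$, Proposition 7 applies with $E\le Ck^{-3}$.

**Part 2: truncation.** The total number of jumps satisfies $\mathbb Ee^{\nu_{\rm tot}}\le e^{Ck}$. For large $A_0$, the frozen path $\hat\omega$ therefore differs from $\omega$ with probability at most $e^{-k}$. It is adapted, because the filtration reveals the whole current cell.

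A bounded feedback run along $\hat\omega$ produces a bounded adapted process $u_t$. Use this same process as a control for $\omega$. The two pathwise costs agree when $\hat\omega=\omega$, and otherwise differ by at most $4M_0$. By Proposition 7,
$$v_{Q_k}\ge v-Ck^{-3}-4M_0e^{-k}.$$
The feedback $u^*$ has uniformly bounded pathwise cost, so
$$v_{Q_k}\le J_\omega(u^*)+Ce^{-k}\le v+Ck^{-3}.$$

**Part 3: counting paths.** The frozen path is determined by three things:

1. the vector in $\mathcal Y$ used in each of the $qk$ stages;
2. the cell at which it freezes, if any;
3. the coordinate, stage within its step, and cell of each of at most $A_0k$ jumps.

There are $k^9$ cells. The number of paths is therefore at most
$$|\mathcal Y|^{qk}\,(k^9+1)\,(1+dqk^9)^{A_0k}\le\exp(Ck\log k).$$
Given $n$, take the largest $k$ with $\exp(Ck\log k)\le n$. Then $k\ge c\log n/\log\log n$, which gives the upper bound. The lower bound is Theorem 5.

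For Corollary 11, Part 2 applies unchanged to every bounded control adapted to $\hat\omega$. In Proposition 3 the adapted drift $-D/14$ is now admissible directly, so the restriction $d\ge2$ is not needed. Both bounds therefore hold for all $d\ge1$, and inverting the rate gives the claim. ∎

## References

C. Bayer and J. Teichmann. The proof of Tchakaloff's theorem. *Proc. Amer. Math. Soc.* 134, 2006.

M. Boué and P. Dupuis. A variational representation for certain functionals of Brownian motion. *Ann. Probab.* 26, 1998.

D. L. Burkholder. Martingale transforms. *Ann. Math. Statist.* 37, 1966.

D. Crisan and K. Manolarakis. Second order discretization of backward SDEs and simulation with the cubature method. *Ann. Appl. Probab.* 24, 2014.

M. H. A. Davis and G. Burstein. A deterministic approach to stochastic optimal control with application to anticipative control. *Stochastics Stochastics Rep.* 40, 1992.

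J. Diehl, P. K. Friz and P. Gassiat. Stochastic control with rough paths. *Appl. Math. Optim.* 75, 2017.

M. Émery. On the Azéma martingales. *Séminaire de Probabilités* XXIII, 1989.

W. H. Fleming. Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4, 1978.

P. Girardeau. A comparison of sample-based stochastic optimal control methods. arXiv:1002.1812, 2010.

K. Hornik. Approximation capabilities of multilayer feedforward networks. *Neural Networks* 4, 1991.

A. Javeed and J. Milz. Sampling error in time-discretized stochastic optimal control. arXiv:2611.31632, 2026.

P. Koepernik, T. Coxon and J. Foster. ARCANE: Scalable high-degree cubature formulae for simulating SDEs without Monte Carlo error. arXiv:2602.17151, 2026.

H. Kunita. *Stochastic Flows and Stochastic Differential Equations.* Cambridge University Press, 1990.

M. Ledoux, Z. Qian and T. Zhang. Large deviations and support theorem for diffusion processes via rough paths. *Stochastic Process. Appl.* 102, 2002.

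X. Li, T.-K. L. Wong, R. T. Q. Chen and D. Duvenaud. Scalable gradients for stochastic differential equations. *AISTATS*, 2020.

C. Litterer and T. Lyons. High order recombination and an application to cubature on Wiener space. *Ann. Appl. Probab.* 22, 2012.

T. Lyons and N. Victoir. Cubature on Wiener space. *Proc. R. Soc. Lond. A* 460, 2004.

G. Ch. Pflug and A. Pichler. A distance for multistage stochastic optimization models. *SIAM J. Optim.* 22, 2012.

A. M. Reppen and H. M. Soner. Deep empirical risk minimization in finance: looking into the future. *Math. Finance* 33, 2023. arXiv:2011.09349.

A. Shapiro. On complexity of multistage stochastic programs. *Oper. Res. Lett.* 34, 2006.

Q. Sheng. Solving linear partial differential equations by exponential splitting. *IMA J. Numer. Anal.* 9, 1989.

L. Snow and V. Krishnamurthy. Efficient neural SDE training using Wiener-space cubature. arXiv:2502.12395, 2025.

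J. Wesołowski. A martingale characterization of the Wiener process. *Statist. Probab. Lett.* 10, 1990.
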